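\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}^*}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for the Stochastic Block-coordinate Proximal Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhu and Qian that their stochastic block-coordinate proximal Newton method converges with order $q$ on nonconvex composite problems when the residual mapping is metrically $q$-subregular with $q>1$. The proof rests on two inequalities read directly from the stopping rule of the subproblem. They give the global convergence rates with the original constants. Together with an observation of Lee and Wright, they also show that the iterates are eventually constant, which is stronger than order-$q$ convergence. The argument needs no Lipschitz continuity of the Hessian, and it also covers the line-search variant and random sampling. For convex problems, we prove the companion superlinear/quadratic rate by showing that a nearby minimizer can be reached within the sampled block.
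\end{abstract}

\noindent\textbf{Keywords:} block-coordinate method, proximal Newton method, error bound, finite termination

\noindent\textbf{MSC Classification:} 49M15, 65K05, 90C26

\section{Introduction}

In this paper, we revisit a randomized second-order method for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and $g$ is convex and block separable. Progress is measured by the residual mapping $\cG(x):=x-\prox_g(x-\nabla f(x))$, where $\prox_g(u):=\arg\min_x\{g(x)+\frac12\|x-u\|^2\}$. The zeros of $\cG$ form the set $\cS$ of stationary points.

Block coordinate methods reduce the cost of an iteration by changing only some of the variables. Tseng and Yun~\cite{TY} analyzed such a method for Problem~\eqref{eq:problem} with variable metrics and a line search. Complexity bounds for random block selection were obtained in~\cite{N,RT}, and inexact variable metric steps were treated in~\cite{LW20}.

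Inexact proximal Newton methods update all variables, and they can converge superlinearly to nonisolated solutions under an error bound~\cite{YZS,MYZZ,LPWY,DK,Z,LW26}. Zhu and Qian~\cite{ZQ} combined the two approaches in the stochastic block-coordinate proximal Newton (SBCPN) method. Their main local result~\cite[Theorem 16]{ZQ} states that, for nonconvex $f$, the unit-step variant converges with order $q$ if $\dist(x,\cS)\le\kappa\|\cG(x)\|^q$ near the cluster points for some $q>1$. After establishing global convergence, they compare the inexact step with the exact one, bound the exact step by a Taylor expansion, and relate the residuals on consecutive blocks. An induction and a Cauchy sequence argument complete the proof. In a study of full-space methods, Lee and Wright~\cite[Section 1.1 and (2.13)]{LW26} pointed out that $\|\cG(x)\|=O(\dist(x,\cS))$, so that an exponent $q>1$ occurs only in trivial situations. They therefore restrict their analysis to $q\le1$.

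The following assumption is in force throughout. It covers the settings of both the global and the local analysis in~\cite{ZQ}.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] $f$ is $C^2$ on an open set $\Omega\supseteq\dom g$, and $\nabla f$ is $L_g$-Lipschitz on $\Omega$. For $S\subseteq[n]:=\{1,\dots,n\}$, the partial gradient $\nabla f(\cdot)_S$ is Lipschitz in the variables indexed by $S$, with constant $L_S\le L_g$.
\item[(ii)] $g(x)=\sum_i\psi_i(x_{I_i})$, where the sets $I_i$ partition $[n]$ and each $\psi_i$ is proper, closed, and convex.
\item[(iii)] $\varphi$ has bounded level sets, and $\varphi_*:=\inf\varphi$ is finite.
\end{itemize}
\end{assumption}

We set $\varphi=+\infty$ outside $\dom g$. Since $f$ is continuous on $\Omega$ and bounded on bounded subsets of $\dom g$, the level sets of $\varphi$ are closed, hence compact.

\medskip
\noindent\textbf{Contribution.}
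i) We prove~\cite[Theorem 16]{ZQ} from one lemma, one telescoping sum, and the observation of Lee and Wright (Theorem~\ref{th:main}). That observation concerns the problem alone. One still has to show that the inexact block iteration approaches a stationary point and cannot move away from one, and Lemma~\ref{lem:key} gives both. The exact subproblem solution, the subproblem residual, the Hessian expansion, and the Cauchy argument are not needed.
ii) The conclusion is strengthened to finite termination, under weaker hypotheses. The global results~\cite[Theorems 6 and 9--11]{ZQ} are obtained along the way.
iii) Separately, we give a short proof of the rate for convex problems~\cite[Theorem 20]{ZQ}. The new ingredient is Lemma~\ref{lem:slice}, which allows the usual full-space argument to be carried out inside a block.

\medskip
\noindent\textbf{Notation and facts.}
A \emph{block} is a union $S$ of some of the sets $I_i$, and $\overline S:=[n]\setminus S$. We write $\R^n_S$ for the space of vectors supported on $S$, and regard the subvector $x_S$ as an element of $\R^n_S$. The principal submatrix $A_S$ acts on this space. Put $g_S(x):=\sum_{I_i\subseteq S}\psi_i(x_{I_i})$, so that $\partial g_S(x)\subseteq\R^n_S$ and $\partial g=\partial g_S+\partial g_{\overline S}$. Open balls are denoted by $\B(x,\epsilon)$. For a sequence $\{x^k\}$, let $\omega(x^0)$ be its set of cluster points, and let
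\[
r_k:=\|\cG(x^k)\|,\qquad \delta_k:=\dist(x^k,\cS).
\]

\begin{proposition}\label{pr:facts}
For every $x\in\dom g$ and every block $S$:
\begin{itemize}
\item[(i)] $\cG(x)_S-\nabla f(x)_S\in\partial g_S(x-\cG(x)_S)$;
\item[(ii)] $\|\cG(x)_S\|\le\|v\|$ for all $v\in\nabla f(x)_S+\partial g_S(x)$;
\item[(iii)] $\|\cG(x)\|\le(2+L_g)\dist(x,\cS)$.
\end{itemize}
\end{proposition}

These facts are standard. Recall that $\prox_g$ is nonexpansive and acts blockwise, and that $u=\prox_g(z)$ if and only if $z-u\in\partial g(u)$~\cite[Theorems 6.6, 6.39, and 6.42]{B}. The last property gives (i). In (ii) we have $x_S=\prox_g(x-\nabla f(x)+v)_S$, so nonexpansiveness applies. Nonexpansiveness also makes $\cG$ Lipschitz with constant $2+L_g$, which gives (iii).

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:method} recalls the method and proves its global convergence. Section~\ref{sec:local} proves the main theorem and then treats convex problems. Section~\ref{sec:end} concludes.

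\section{The Stochastic Block-coordinate Proximal Newton Method}\label{sec:method}

In this section, we analyze the two variants of the method together.

\subsection{The method}

Fix $x^0\in\dom g$ and $\mu,\zeta,\bar\eta>0$. Iteration $k$ samples a block $S_k$, and chooses $\eta_k\in(0,\bar\eta]$ and a symmetric matrix $Q_k$ with $\|\nabla^2f(x^k)-Q_k\|\le\zeta$. Let $H_k:=(Q_k)_{S_k}+\eta_kI$. The direction $d_k\in\R^n_{S_k}$ approximately minimizes $\langle\nabla f(x^k),d\rangle+\frac12\langle H_kd,d\rangle+g_{S_k}(x^k+d)$, in the sense that some vector
\begin{equation}\label{eq:incl}
\varsigma_k\in\nabla f(x^k)_{S_k}+H_kd_k+\partial g_{S_k}(x^k+d_k)
\end{equation}
satisfies $\|\varsigma_k\|\le\frac\mu2\|d_k\|$. The next iterate is $x^{k+1}=x^k+\alpha_kd_k$. Both variants require $H_k\succeq m_kI$, with $m_k$ and $\alpha_k$ as follows.

\begin{description}
\item[Algorithm 1 (line search).] Fix $\tau\in(0,\mu)$ and $\beta\in(0,1)$. Take $m_k=\mu$, and let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $\varphi(x^k+td_k)\le\varphi(x^k)-\frac\tau2t\|d_k\|^2$.
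\item[Algorithm 2 (unit step size).] Take $m_k=L_{S_k}+\mu$ and $\alpha_k=1$.
\end{description}

\begin{remark}
Algorithm 2 of~\cite{ZQ} imposes the bound $L_{S_k}+\mu$ on the full matrix $Q_k+\eta_kI$, along with a second lower bound on $H_k$. It is therefore a special case of Algorithm 2 above.
\end{remark}

\subsection{Properties of Algorithms 1 and 2}

Put $v_k:=\varsigma_k-H_kd_k$ and $c_1:=1+L_g+\zeta+\bar\eta+\frac\mu2$. Since $m_k\ge\mu$ and $\|H_k\|\le L_g+\zeta+\bar\eta$, we have
\begin{equation}\label{eq:v}
v_k-\nabla f(x^k)_{S_k}\in\partial g_{S_k}(x^k+d_k),\qquad
\langle v_k,d_k\rangle\le-\frac{m_k}2\|d_k\|^2,\qquad
\|v_k-d_k\|\le c_1\|d_k\|.
\end{equation}
This is all that the main theorem requires of the subproblem. The next lemma uses the descent argument of~\cite{TY} and a monotonicity argument like those in~\cite[Lemma 8]{DK} and~\cite[Lemma 5]{ZQ}, applied directly to~\eqref{eq:v}.

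\begin{lemma}\label{lem:key}
For every $k$ and every $t\in[0,1]$,
\begin{gather}
\|\cG(x^k)_{S_k}\|^2+\frac\mu2\|d_k\|^2\le c_1\|\cG(x^k)_{S_k}\|\,\|d_k\|,\label{eq:compare}\\
\varphi(x^k+td_k)\le\varphi(x^k)-\frac t2(m_k-tL_{S_k})\|d_k\|^2.\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $k$ and write $G=\cG(x)_S$. By~\eqref{eq:v}, Proposition~\ref{pr:facts}(i), and the monotonicity of $\partial g_S$, we have $\langle v-G,d+G\rangle\ge0$. Equivalently,
\[
\|G\|^2-\langle v,d\rangle\le\langle G,v-d\rangle,
\]
and~\eqref{eq:compare} follows from~\eqref{eq:v}. The smoothness of $f$ and the convexity of $g$ give
\begin{align*}
f(x+td)-f(x)&\le t\langle\nabla f(x),d\rangle+\tfrac12L_St^2\|d\|^2,\\
g(x+td)-g(x)&\le t\bigl(g_S(x+d)-g_S(x)\bigr)\le t\langle v-\nabla f(x),d\rangle.
\end{align*}
Adding these and using~\eqref{eq:v} yields~\eqref{eq:descent}.
\end{proof}

\subsection{Global convergence of Algorithms 1 and 2}

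\begin{assumption}\label{as:sampling}
One of the following holds for all $k$, with constants $p_{\min},c\in(0,1]$.
\begin{itemize}
\item[\textbf{S1.}] Conditionally on the history up to $x^k$, each $i\in[n]$ belongs to $S_k$ with probability at least $p_{\min}$.
\item[\textbf{S2.}] $\|\cG(x^k)_{S_k}\|^2\ge c\|\cG(x^k)\|^2$.
\item[\textbf{S2$^+$.}] $\|\cG(x)_{S_k}\|^2\ge c\|\cG(x)\|^2$ for all $x\in\dom g$.
\end{itemize}
\end{assumption}

The condition called S2 in~\cite{ZQ} requires this inequality for all $x$, so it implies both \textbf{S2} and \textbf{S2$^+$}. We need \textbf{S2$^+$} only in Section~\ref{sec:convex}.

Let $\sigma:=\tau\min\{1,\beta(\mu-\tau)/L_g\}$ for Algorithm 1 and $\sigma:=\mu$ for Algorithm 2, and put $\Delta:=2(\varphi(x^0)-\varphi_*)/\sigma$.

\begin{theorem}\label{th:global}
Let $\{x^k\}$ be generated by Algorithm 1 or 2. Then $\{\varphi(x^k)\}$ is nonincreasing, $\sum_k\|d_k\|^2\le\Delta$, and $\omega(x^0)$ is a nonempty compact subset of $\dom g$. Moreover:
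\begin{itemize}
\item[(i)] under \textbf{S1}, $\sum_k\E[r_k^2]\le c_1^2\Delta/p_{\min}$;
\item[(ii)] under \textbf{S2}, $\sum_kr_k^2\le c_1^2\Delta/c$.
\end{itemize}
In particular, $r_k\to0$ and $\omega(x^0)\subseteq\cS$ under \textbf{S2}, and almost surely under \textbf{S1}.
\end{theorem}

\begin{proof}
By~\eqref{eq:descent}, the line search accepts every $t\le\min\{1,(\mu-\tau)/L_g\}$. This fact for Algorithm 1, and~\eqref{eq:descent} with $t=1$ for Algorithm 2, give
\[
\varphi(x^{k+1})\le\varphi(x^k)-\frac\sigma2\|d_k\|^2.
\]
Thus the iterates stay in a compact level set, and $\sum_k\|d_k\|^2\le\Delta$. By~\eqref{eq:compare}, $\|\cG(x^k)_{S_k}\|\le c_1\|d_k\|$, so $\sum_k\|\cG(x^k)_{S_k}\|^2\le c_1^2\Delta$. The $k$-th term of this sum is at least $cr_k^2$ under \textbf{S2}, and its conditional expectation is at least $p_{\min}r_k^2$ under \textbf{S1}. This proves (i) and (ii). The last assertion follows since $\sum_kr_k^2$ is (almost surely) finite and $\cG$ is continuous.
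\end{proof}

Dividing the bounds in (i) and (ii) by $K$ gives the rates of~\cite[Theorems 10 and 11]{ZQ} for $\min_{k\le K}\E[r_k^2]$ and $\min_{k\le K}r_k^2$. Bounded convergence gives $\E[\|d_k\|]\to0$ and $\E[\varphi(x^k)]\to\E[\lim_k\varphi(x^k)]$.

\section{The SBCPN Method Under an Error Bound}\label{sec:local}

In this section, we use the following condition at a single cluster point $\bar x$. In~\cite{ZQ} it is imposed at every cluster point.

\begin{assumption}\label{as:eb}
There are $q,\kappa,\epsilon>0$ such that
\[
\dist(x,\cS)\le\kappa\|\cG(x)\|^q,\qquad\forall x\in\B(\bar x,\epsilon)\cap\dom g.
\]
\end{assumption}

\subsection{Local convergence for nonconvex problems}

We can now prove the main theorem, which contains~\cite[Theorem 16]{ZQ}.

\begin{theorem}\label{th:main}
Let $\{x^k\}$ be generated by Algorithm 1 or 2 under \textbf{S2}. If Assumption~\ref{as:eb} holds with $q>1$ at some $\bar x\in\omega(x^0)$, then $x^k=\bar x$ for all large $k$. In particular, $x^k\to\bar x$ and $\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|^q$ for all large $k$. Under \textbf{S1}, the same implication holds almost surely.
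\end{theorem}

\begin{proof}
Infinitely many iterates lie in $\B(\bar x,\epsilon)$. For these, Proposition~\ref{pr:facts}(iii) gives
\[
r_k\le(2+L_g)\delta_k\le(2+L_g)\kappa\,r_k^q.
\]
Since $q>1$ and $r_k\to0$ by Theorem~\ref{th:global}, this forces $r_k=0$ for some $k$. Then $d_k=0$ by~\eqref{eq:compare}, whichever block is sampled, so $x^{k+1}=x^k$ and $r_{k+1}=0$. The sequence is therefore constant from this index on, and its value is the cluster point $\bar x$.
\end{proof}

\begin{remark}
The displayed inequality is the observation of Lee and Wright~\cite{LW26}. It shows how restrictive the hypothesis of~\cite[Theorem 16]{ZQ} is: every point of $\dom g$ near $\bar x$ must be stationary. Metric $q$-subregularity of $\partial\varphi$ is a weaker property~\cite[Lemma 2.1]{LPWY}, satisfied for example by $|x|^{3/2}$ with $q=2$. Neither theorem makes a claim under that property.
\end{remark}

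\subsection{Local convergence for convex problems}\label{sec:convex}

Now let $f$ be convex, so that $\cS$ is the nonempty compact set of minimizers. The full-space analysis compares the step with the displacement to a nearest minimizer; see~\cite[Lemma 4]{YZS} and~\cite[Lemma 4.1]{MYZZ}. That displacement need not lie in $\R^n_{S_k}$, although the mean value formula in the proof of~\cite[Lemma 19]{ZQ} retains only its $S_k$-part. We first find a minimizer for which this difficulty does not arise.

\begin{lemma}\label{lem:slice}
Let $f$ be convex, and let the block $S$ satisfy $\|\cG(z)_S\|^2\ge c\|\cG(z)\|^2$ for all $z\in\dom g$. Then for each $x\in\dom g$ there is $h\in\R^n_S$ such that
\[
x+h\in\cS\qquad\text{and}\qquad\|h\|\le c^{-1/2}\dist(x,\cS).
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, let $h$ minimize $\varphi(x+h)+\frac\lambda2\|h\|^2$ over $\R^n_S$. Put
\[
z=x+h,\qquad w=\cG(z)_{\overline S},\qquad u=z-w,\qquad v=w-\lambda h.
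\]
Optimality gives $-\lambda h\in\nabla f(z)_S+\partial g_S(z)$. Together with Proposition~\ref{pr:facts}(i) for $\overline S$, this shows that $v-\nabla f(z)\in\partial g(u)$. It also gives $\|\cG(z)_S\|\le\lambda\|h\|$ by Proposition~\ref{pr:facts}(ii), so $\|w\|^2\le(c^{-1}-1)\lambda^2\|h\|^2$ by the hypothesis on $S$. Since $w\perp h$,
\begin{equation}\label{eq:w}
\|w\|\le\|\cG(z)\|\le\|v\|\le c^{-1/2}\lambda\|h\|,\qquad
\langle v,u-x\rangle=-\lambda\|h\|^2-\|w\|^2.
\end{equation}
Let $p$ be the point of $\cS$ nearest to $x$. Convexity and smoothness give
\[
g(u)\le g(p)+\langle v-\nabla f(z),u-p\rangle,\qquad
f(u)\le f(p)+\langle\nabla f(z),u-p\rangle+\tfrac12L_g\|w\|^2.
\]
Adding these and using $\varphi(p)\le\varphi(u)$ and~\eqref{eq:w}, we obtain
\[
0\le\langle v,u-x\rangle+\langle v,x-p\rangle+\tfrac12L_g\|w\|^2
\le\lambda\|h\|\Bigl(c^{-1/2}\|x-p\|-\Bigl(1-\frac{L_g\lambda}{2c}\Bigr)\|h\|\Bigr).
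\]
Hence, as $\lambda\downarrow0$, the vectors $h$ have a cluster point $\bar h\in\R^n_S$ with $\|\bar h\|\le c^{-1/2}\|x-p\|$. We have $x+\bar h\in\dom g$ because $\varphi(z)\le\varphi(x)$, and $\cG(x+\bar h)=0$ by~\eqref{eq:w}.
\end{proof}

Following~\cite{ZQ}, we take $Q_k$ positive semidefinite and let the tolerances decrease with $t_k:=\min\{1,r_k^\theta\}$. For constants $\eta>\mu_0\ge0$, we require
\begin{equation}\label{eq:param}
Q_k\succeq0,\qquad\|\nabla^2f(x^k)-Q_k\|\le\zeta t_k,\qquad\eta_k=\eta t_k,\qquad\|\varsigma_k\|\le\frac{\mu_0}2t_k\|d_k\|
\end{equation}
whenever $x^k\in\B(\bar x,\epsilon)$. If $r_k=0$, we set $d_k=0$.

\begin{theorem}\label{th:convex}
Let $f$ be convex and let \textbf{S2$^+$} hold. Let $x^{k+1}=x^k+d_k$, where $d_k\in\R^n_{S_k}$ satisfies~\eqref{eq:incl}, and let $\bar x\in\omega(x^0)\cap\cS$. Suppose that $\nabla^2f$ is $L_C$-Lipschitz near $\bar x$, and that Assumption~\ref{as:eb} and~\eqref{eq:param} hold with $\theta\le q\le1$ and $\nu:=q(1+\theta)>1$. Then $x^k\to\bar x$, and
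\[
\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^\nu),\qquad r_{k+1}=O(r_k^{q+\theta})=O(r_k^\nu).
\]
\end{theorem}

\begin{proof}
Consider an iterate $x^k$ sufficiently close to $\bar x$, and write $S=S_k$. The estimates below have constants independent of $k$, and they are trivial if $r_k=0$. So let $r_k>0$. Then $t_k=r_k^\theta$ and $\delta_k\le\kappa r_k^q\le\kappa t_k$. For $h\in\R^n_S$, define
\[
R(h):=\nabla f(x^k+h)_S-\nabla f(x^k)_S-H_kh.
\]
If $\|h\|=O(\delta_k)$, then $x^k+h$ is also close to $\bar x$, because $\delta_k\le\|x^k-\bar x\|$. In that case
\begin{equation}\label{eq:R}
\|R(h)\|\le\tfrac12L_C\|h\|^2+(\zeta+\eta)t_k\|h\|=O(t_k\delta_k).
\end{equation}

Take $h$ from Lemma~\ref{lem:slice} with $x=x^k$, so that $-\nabla f(x^k+h)_S\in\partial g_S(x^k+h)$. By~\eqref{eq:incl} and monotonicity,
\[
\eta t_k\|d_k-h\|^2\le\langle H_k(d_k-h),d_k-h\rangle\le\langle\varsigma_k+R(h),d_k-h\rangle.
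\]
Thus $\eta\|d_k-h\|\le\frac{\mu_0}2\|d_k\|+O(\delta_k)$, and $\|d_k\|=O(\delta_k)$ since $\eta>\mu_0$. Next, \eqref{eq:incl} can be written as $\varsigma_k+R(d_k)\in\nabla f(x^{k+1})_S+\partial g_S(x^{k+1})$. Condition \textbf{S2$^+$}, Proposition~\ref{pr:facts}(ii), and~\eqref{eq:R} then yield
\[
r_{k+1}\le c^{-1/2}\|\varsigma_k+R(d_k)\|=O(r_k^\theta\delta_k).
\]
Since $\delta_k\le\kappa r_k^q$ and $r_k=O(\delta_k)$, we get $r_{k+1}=O(r_k^{q+\theta})$ and $\delta_{k+1}\le\kappa r_{k+1}^q=O(\delta_k^\nu)$.

We finish with the usual localization argument (cf.~\cite{LPWY,ZQ}). As $\nu>1$, there are $C,\rho>0$ such that $x^k\in\B(\bar x,\rho)$ implies
\[
\|d_k\|\le C\delta_k,\qquad\delta_{k+1}\le C\delta_k^\nu\le\tfrac12\delta_k.
\]
Choose $k_0$ with $(1+2C)\|x^{k_0}-\bar x\|<\rho$. From $k_0$ up to a first exit from the ball, the steps have total length at most $2C\delta_{k_0}\le2C\|x^{k_0}-\bar x\|$, so no exit occurs. The sequence thus has finite length and converges to its cluster point $\bar x$. For $k\ge k_0$,
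\[
\|x^{k+1}-\bar x\|\le\sum_{j>k}\|d_j\|\le2C\delta_{k+1}\le2C^2\|x^k-\bar x\|^\nu.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{th:convex} contains~\cite[Theorem 20]{ZQ}, where~\eqref{eq:param} is imposed on Algorithm 2. Indeed, \eqref{eq:param} gives $\|\varsigma_k\|\le\frac12\lambda_{\min}(H_k)\|d_k\|$, so~\eqref{eq:v} remains valid with a possibly larger $c_1$. Theorem~\ref{th:global} then shows that every cluster point is stationary.

We assume stationarity of $\bar x$ in place of the condition $H_k\succeq(L_{S_k}+\mu)I$ because the latter cannot be maintained near a solution. Since $(\nabla^2f(x^k))_{S_k}\preceq L_{S_k}I$, that condition and~\eqref{eq:param} force $\mu\le(\zeta+\eta)t_k$. Theorem~\ref{th:convex} is free of this conflict.
\end{remark}

\begin{remark}
Condition \textbf{S2$^+$} allows proper blocks. For example, take $f(x)=\frac12(x_1-x_2)^2$, let $g$ be the indicator function of $\{|x_2|\le1\}$, and let $S_k=\{1\}$ and $c=\frac12$.

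It cannot be weakened to \textbf{S2} in Theorem~\ref{th:convex}. Take $f(x)=x_1^2+x_1x_2+x_2^2$, $g=0$, $Q_k=\nabla^2f$, $q=\theta=1$, and $\varsigma_k=0$. Update the coordinate whose partial derivative $a$ is larger in modulus, and call the other partial derivative $b$. Suppose that $a\ne0$, $|b|\le|a|/4$, and $\eta_k\le1/10$. The new partial derivatives are $a\eta_k/(2+\eta_k)$ and $b-a/(2+\eta_k)$. The first has modulus at most $|a|/20$, and the second has modulus between $|a|/5$ and $3|a|/4$. The situation repeats with the coordinates exchanged, so the convergence is only linear.
\end{remark}

\section{Conclusions}\label{sec:end}

The global rates of the SBCPN method follow from the two inequalities of Lemma~\ref{lem:key}. When the residual mapping is metrically $q$-subregular with $q>1$, the same inequalities and the Lipschitz continuity of that mapping give finite termination, and hence the order-$q$ theorem of Zhu and Qian. For convex problems, their sampling condition places a nearby minimizer within reach of the sampled block, and the rate $q(1+\theta)$ then follows as in the full-space case.

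\begin{thebibliography}{99}

\bibitem{TY} P. Tseng and S. Yun, A coordinate gradient descent method for nonsmooth separable minimization. \emph{Math. Program.} 117, 387--423 (2009).

\bibitem{N} Y. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 341--362 (2012).

\bibitem{RT} P. Richt\'arik and M. Tak\'a\v{c}, Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.} 144, 1--38 (2014).

\bibitem{LW20} C.-p. Lee and S. J. Wright, Inexact variable metric stochastic block-coordinate descent for regularized optimization. \emph{J. Optim. Theory Appl.} 185, 151--187 (2020).

\bibitem{YZS} M.-C. Yue, Z. Zhou, and A. M.-C. So, A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo--Tseng error bound property. \emph{Math. Program.} 174, 327--358 (2019).

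\bibitem{MYZZ} B. S. Mordukhovich, X. Yuan, S. Zeng, and J. Zhang, A globally convergent proximal Newton-type method in nonsmooth convex optimization. \emph{Math. Program.} 198, 899--936 (2023).

\bibitem{LPWY} R. Liu, S. Pan, Y. Wu, and X. Yang, An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119.

\bibitem{DK} S. vom Dahl and C. Kanzow, An inexact regularized proximal Newton method without line search. arXiv:2404.02635.

\bibitem{Z} H. Zhu, An inexact proximal Newton method for nonconvex composite minimization. arXiv:2412.16535.

\bibitem{LW26} C.-p. Lee and S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, version of December 22, 2026.

\bibitem{ZQ} H. Zhu and X. Qian, A stochastic block-coordinate proximal Newton method for nonconvex composite minimization. arXiv:2412.18394.

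\bibitem{B} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, Philadelphia (2017).

\end{thebibliography}

\end{document}
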